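# Total polynomial-time computation of resultant and secondary polytopes in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Monte Carlo algorithm that computes the vertices and edges of the resultant polytope of an essential family of $d+1$ pointsets in $\mathbb Z^d$. Its running time is polynomial in the input size and the number $m$ of vertices. The dimension $d$ is part of the input, and no general position is assumed. Earlier total polynomial bounds required fixed $d$; for variable $d$, computing even one vertex is #P-hard. The algorithm rests on a rank inequality, which also shows that any $d$ of the pointsets have at most $m-1$ mixed cells under any generic lifting. For secondary polytopes we obtain a deterministic total polynomial-time algorithm, again in variable dimension.

## 1 Introduction

Consider $d+1$ Laurent polynomials in $d$ variables, with indeterminate coefficients and supports $A_0,\dots,A_d\subset\mathbb Z^d$. The *rank* of a subfamily is the dimension spanned by the differences of points within its sets. The family is *essential* if every proper subfamily of $s$ sets has rank at least $s$. The sparse resultant is then the irreducible polynomial in the coefficients that vanishes whenever the system has a root in $(\mathbb C^*)^d$. Every nonconstant sparse resultant comes from an essential subfamily [16]. Its Newton polytope $R$ is the *resultant polytope*; see [3] for a recent survey.

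We want the *edge skeleton* of $R$, that is, its vertices and edges. The number $m$ of vertices may be exponential, so the goal is *total polynomial time*: a number of bit operations polynomial in $m$ and the input size.

Sturmfels [16] described the vertices of $R$ through mixed subdivisions. Later algorithms enumerate mixed-cell configurations [13], traverse the tropical resultant [10], or query an optimization oracle [7]. Emiris, Fisikopoulos and Gärtner [5, 6] obtained total polynomial time for fixed $d$ from the following general result.

**Proposition 1** [6, Thm 5] *Let $P$ be a rational polytope given by an optimization oracle, a bound on the encoding length of its defining inequalities, and a superset of its edge directions. The edge skeleton of $P$ can be computed with a number of bit operations and oracle calls polynomial in the dimension, this bound, the size of the superset and the number of vertices.*

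For resultant polytopes, their oracle and their list of directions both have cost exponential in $d$. For the oracle this looks unavoidable. If all $A_i$ are equal, any vertex of $R$ reveals the volume of $\mathrm{conv}(A_0)$, which is #P-hard to compute [4].

Enumerating subdivisions does not help either. Take $A_0=\{0,e_1\}$, $A_d=\{0,e_d\}$ and $A_i=\{0,e_i,e_{i+1}\}$ for $0<i<d$. The resultant is a determinant with $d+1$ terms, yet there are at least $2^{d-1}$ mixed-cell configurations.

Our main contribution removes the restriction on $d$.

**Theorem 2** *There is a randomized algorithm that takes an essential family $A_0,\dots,A_d\subset\mathbb Z^d$ and $\delta\in(0,1)$ and, with probability at least $1-\delta$, outputs the edge skeleton of $R$ in time polynomial in the input size, $m$ and $\log(1/\delta)$. The polynomial does not depend on $d$.*

Thus a vertex can be expensive only when there are many vertices. Our second contribution gives a combinatorial reason for this.

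**Theorem 3** *For an essential family and any generic lifting, any $d$ of the $d+1$ sets have at most $m-1$ mixed cells.*

The bound is attained by $A_0=\{0,1\}$, $A_1=\{0,\dots,s\}$. It needs essentiality: the sets $A_i=\{0,e_i,2e_i\}$, $1\le i\le d$, can have $2^d$ mixed cells, while with $A_0=\{0,e_1\}$ the resultant has three terms.

Our third contribution concerns secondary polytopes. The algorithms of [12, 14] list the regular triangulations, which takes total polynomial time for fixed $d$. For variable $d$, one triangulation may already be too large: the cross-polytope has $d$ regular triangulations, each with $2^{d-1}$ simplices.

**Theorem 4** *The edge skeleton of the secondary polytope of a full-dimensional pointset in $\mathbb Z^d$ can be computed deterministically in total polynomial time, with $d$ part of the input.*

**Applications and limits.** Theorem 2 yields the degrees of the resultant, which are mixed volumes, exactly and within the same bound. It also supplies the volume algorithm of [5] with an oracle of cost polynomial in $m$ and the input size.

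The theorem does not extend to the coordinate projections of $R$ studied in [7], unless #P functions can be computed in randomized polynomial time. Indeed, the projection to the coordinates of $A_0$ is a simplex with $|A_0|$ vertices, and it reveals the mixed volume of $A_1,\dots,A_d$.

**Related techniques.** Our signed counts of mixed cells are related to Viro's construction for complete intersections [17] and to the combinatorial degree of [15]. Testing symbolic determinants at random points follows Lovász [11]. The alternating sums of Sect. 5 are a form of iterated residues [2].

## 2 Oracles and edge directions

We fix an essential family with $d\ge1$. After a polynomial-time change of coordinates, which does not affect $R$, the differences within the sets generate $\mathbb Z^d$. We treat the $A_i$ as disjoint *blocks* of a set $A$ of $N$ points, so $R\subset\mathbb R^A$. Every block has at least two points; it is *large* if it has at least three. A *pair* consists of two points of one block, and its *direction* is their difference.

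Given a *lifting* $\omega\in\mathbb R^A$, the *value* of $a\in A$ at $x\in\mathbb R^d$ is $\omega_a+\langle a,x\rangle$. Let $M_i(x)$ be the set of points of maximum value in $A_i$. The lifting is *generic* if, for every $x$, the family $(M_i(x))_i$ has rank $\sum_i(|M_i(x)|-1)$. Equivalently, it induces a fine mixed subdivision.

A *$k$-basis* $\sigma=(\sigma_i)_{i\ne k}$ consists of a pair from each block other than $A_k$, with linearly independent directions. We write $\det\sigma$ for the determinant of these directions. For generic $\omega$, we call $\sigma$ a *$k$-cell* if there is a point $x_\sigma$ with $M_i(x_\sigma)=\sigma_i$ for all $i\ne k$. Then $x_\sigma$ is unique and $M_k(x_\sigma)$ is a single point $a(\sigma)$. The $k$-cells are the mixed cells of $(A_i)_{i\neq k}$.

A *chamber* is the interior of the normal cone of a vertex of $R$. There are $m$ chambers.

**Proposition 5**

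(a) [16, Thm 2.1] *For generic $\omega$, the vertex of $R$ that maximizes $\omega$ is*
$$\sum_{k=0}^d\ \sum_{k\text{-cells }\sigma}|\det\sigma|\,e_{a(\sigma)} .$$

(b) [10] *A lifting lies in no chamber if and only if some $x$ satisfies $|M_i(x)|\ge2$ for all $i=0,\dots,d$.*

Let $\Lambda$ be the space of liftings of the form $\omega_a=s_i-\langle a,x\rangle$ for $a\in A_i$, where $(s,x)\in\mathbb R^{2d+1}$. Every chamber is invariant under translation by $\Lambda$. The orthogonal complement
$$Y=\Big\{y\in\mathbb R^A:\ \sum_{a\in A_i}y_a=0\text{ for all }i,\quad \sum_{a\in A}y_a\,a=0\Big\}$$
has dimension $n=N-2d-1\ge1$. If $S\subseteq A$ meets every block, the liftings for which some $x$ satisfies $S\cap A_i\subseteq M_i(x)$ for all $i$ form the cone
$$K_S=\Lambda+\mathrm{cone}(-e_a:\ a\notin S).$$

A *selection* $\tau$ consists of a pair from each of the $d+1$ blocks. It is *regular* if its directions span $\mathbb R^d$. In that case there is, up to scaling, a unique nonzero $c\in Y$ supported on $\tau$. We call it the *circuit* of $\tau$. The blocks on which $c$ is nonzero form its *core*. In each of them $c$ has one positive and one negative entry.

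**Lemma 6** *Up to scaling, the circuits are exactly the edge directions of $R$. In particular there are fewer than $m^2$ of them.*

*Proof.* By Prop. 5(b), the union of the cones $K_\tau$ over all selections equals the union of the normal cones of the edges. The cone $K_\tau$ has codimension one exactly when $\tau$ is regular, and then it spans the hyperplane orthogonal to its circuit. Compare the hyperplanes spanned by the cones of codimension one in the two unions. ∎

## 3 Counting mixed cells

A *marking* $\alpha=(a_0,\dots,a_d)$ picks one point in each block. Let $C(\alpha)$ be the cone generated by all vectors $t-a_i$ with $t\in A_i$ and $0\le i\le d$. We call $\alpha$ *interior* if $C(\alpha)=\mathbb R^d$. This says that $\sum_i a_i$ lies in the interior of the Minkowski sum of the $\mathrm{conv}(A_i)$.

Let $Y_i\subset\mathbb R^{A_i}$ be the space of vectors with zero sum. A marking defines the multilinear form
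$$\Phi_\alpha(y)=y_{a_0}y_{a_1}\cdots y_{a_d}\qquad\text{on } Y_0\times\dots\times Y_d .$$
The following rank inequality is our main tool.

**Lemma 7** *The forms $\Phi_\alpha$ of the interior markings span a space of dimension at most $m-1$.*

*Proof.* Let $\alpha$ be interior. For $t=(t_1,\dots,t_d)$ with $t_i\in A_i\setminus\{a_i\}$, put
$$S(t)=\{a_0,\dots,a_d,t_1,\dots,t_d\},\qquad D(t)=\det(t_1-a_1,\dots,t_d-a_d).$$
Writing $[K]$ for the indicator function of $K$, define
$$g_\alpha=\sum_t \mathrm{sign}\,D(t)\cdot[K_{S(t)}].$$

*Step 1: $g_\alpha$ is constant on the generic liftings of each chamber.* For a lifting $\omega$ and $0\le i\le d$, let
$$F_i(x)=\max_{t\in A_i\setminus\{a_i\}}\big(\omega_t-\omega_{a_i}+\langle t-a_i,x\rangle\big).$$
Consider the map $F=(F_1,\dots,F_d)$ on the open set $\{F_0<0\}$, and let $\omega$ move along a closed segment inside a chamber.

Since $C(\alpha)=\mathbb R^d$, the points at which all $F_i\le0$ stay inside one open ball. By Prop. 5(b), no zero of $F$ has $F_0=0$. So the Brouwer degree of $F$ at $0$, on the part of the ball where $F_0<0$, is constant along the segment.

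For generic $\omega$, the zeros of $F$ in this set correspond to the tuples $t$ with $D(t)\ne0$ and $\omega\in K_{S(t)}$. Near such a zero, $F$ is affine with determinant $D(t)$. Hence the degree equals $g_\alpha(\omega)$.

*Step 2: the Laplace transform.* We work in $\mathbb R^A/\Lambda$, whose dual space is $Y$. We use the exponential valuation of Lawrence and Khovanskii–Pukhlikov [1, Ch. 8]. This is a linear map $\mathcal L$ from the span of the indicators of polyhedral cones to the rational functions on $Y$. It ignores null sets, vanishes on cones containing a line, and sends the cone of a basis $b_1,\dots,b_n$ to
$$|\det(b_1,\dots,b_n)|\Big/\prod_j\langle -b_j,y\rangle .$$

The $m$ normal cones tile the space, so their transforms sum to zero. By Step 1, all $\mathcal L(g_\alpha)$ therefore lie in one space of dimension at most $m-1$.

Normalize determinants in $\mathbb R^A/\Lambda$ by appending the basis of $\Lambda$ given by the coordinates $(s,x)$. Then $|\det(e_a:a\notin S(t))|=|D(t)|$. Put
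$$G_i(y)=\sum_{a\in A_i}y_a\,a=\sum_{t\in A_i}y_t\,(t-a_i).$$
By multilinearity of the determinant,
$$\mathcal L(g_\alpha)=\sum_t\frac{D(t)}{\prod_{a\notin S(t)}y_a}
=\Phi_\alpha(y)\,\frac{\det(G_1(y),\dots,G_d(y))}{\prod_{a\in A}y_a}.\tag{1}$$

*Step 3: every linear relation among the $\mathcal L(g_\alpha)$ holds among the $\Phi_\alpha$.* By essentiality and Rado's theorem, a $k$-basis exists for every $k$. So for generic $y\in Y_0\times\dots\times Y_d$, any $d$ of the vectors $G_i(y)$ are independent, and all coordinates of $y$ are nonzero. Consequently there are scalars $\mu_i$, all nonzero, with $\sum_i\mu_iG_i(y)=0$.

Multiplying block $i$ of $y$ by $\mu_i$ gives a point of $Y$ at which the last fraction in (1) is defined and nonzero. This scaling multiplies every $\Phi_\alpha$ by the same factor $\prod_i\mu_i$. Thus a relation among the $\mathcal L(g_\alpha)$ holds among the $\Phi_\alpha$ at generic $y$, and hence identically. ∎

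The *trace* of a marking is its restriction to the large blocks.

**Corollary 8** *The interior markings have at most $(m-1)^2$ distinct traces.*

*Proof.* Choose one interior marking for each trace. For a chosen $\beta=(b_0,\dots,b_d)$, define $y^\beta,z^\beta\in Y_0\times\dots\times Y_d$ as follows. In a large block take $e_{b_i}-e_t$ and $e_{b_i}-e_{t'}$, where $b_i,t,t'$ are distinct. In a two-point block take any nonzero vectors.

The matrices $(\Phi_\alpha(y^\beta))$ and $(\Phi_\alpha(z^\beta))$, indexed by the chosen markings, have rank at most $m-1$. Their entrywise product therefore has rank at most $(m-1)^2$. It is diagonal with nonzero diagonal entries. ∎

Next we attach an interior marking $\alpha(\sigma)$ to every $k$-basis $\sigma$, by a kind of ear decomposition.

Start with $J_0=\{k\}$, and mark the first point $a_k$ of $A_k$ in the input order. After step $\ell$, the marked blocks form a set $J_\ell$. Let $W_\ell$ be the span of the directions of the $\sigma_i$ with $i\in J_\ell\setminus\{k\}$; it has dimension $|J_\ell|-1$.

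Suppose $J_{\ell-1}$ is not yet the set of all blocks. By essentiality, some block $j\in J_{\ell-1}$ has a point $u$ with $u-a_j\notin W_{\ell-1}$. Let $u_\ell$ be the first such point, and put $v_\ell=u_\ell-a_j$. Expand $v_\ell$ in the directions of $\sigma$. Let $E_\ell\neq\emptyset$ be the set of blocks outside $J_{\ell-1}$ that have a nonzero coefficient. For $i\in E_\ell$, name the points $\sigma_i=\{a_i,t_i\}$ so that
$$v_\ell+\sum_{i\in E_\ell}\lambda_i(t_i-a_i)\in W_{\ell-1},\qquad \lambda_i>0.\tag{2}$$
Mark these $a_i$ and put $J_\ell=J_{\ell-1}\cup E_\ell$. The process ends after $q\le d$ steps.

The vectors $v_\ell$ and $t_i-a_i$ lie in $C(\alpha(\sigma))$. By (2) and induction, so does all of $W_\ell$. Since $W_q=\mathbb R^d$, the marking $\alpha(\sigma)$ is interior.

A mixed cell can be recovered from its marking by linear programming. For a lifting $\omega$, let $LP_\ell$ be the problem of minimizing $\langle v_\ell,x\rangle$ under the following constraints for the blocks $i\ne k$:

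- if $i\in J_{\ell-1}$ or $|A_i|=2$, the two points of $\sigma_i$ have equal value;
- otherwise, no point of $A_i$ has larger value than $a_i$.

**Lemma 9** *Let $\sigma$ be a $k$-cell of a generic lifting. Then $x_\sigma$ is optimal for $LP_\ell$. At every optimum, $a_i$ and $t_i$ have equal value for all $i\in E_\ell$. The dual optimum is unique, and its nonzero multipliers outside $J_{\ell-1}$ belong exactly to the pairs $\sigma_i$ with $i\in E_\ell$.*

*Proof.* Let $s_i(x)$ be the value of $a_i$ minus that of $t_i$. On the feasible set, $s_i\ge0$ for $i\in E_\ell$, and (2) gives
$$\langle v_\ell,x\rangle=\text{const}+\sum_{i\in E_\ell}\lambda_is_i(x).$$
The point $x_\sigma$ is feasible and has $s_i(x_\sigma)=0$. This proves the first two claims and exhibits a dual optimum with the stated support. It is unique because the constraints tight at $x_\sigma$ are those of the pairs of $\sigma$, whose directions are independent. ∎

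*Proof of Theorem 3.* Fix $k$ and a generic lifting. Give each $k$-cell $\sigma$ the *key*
$$(\langle v_1,x_\sigma\rangle,\dots,\langle v_q,x_\sigma\rangle),$$
computed from its own decomposition. Suppose another $k$-cell $\sigma'$ contains the marks of $\alpha(\sigma)$ in all blocks $i\ne k$. We claim that $\sigma'$ has a lexicographically larger key.

Assume that the two decompositions have the same pairs, marks and key entries before step $\ell$. Then they have the same $v_\ell$, and $x_{\sigma'}$ is feasible for the problem $LP_\ell$ of $\sigma$. If it is not optimal, the claim follows. If it is optimal, Lemma 9 gives $\sigma'_i=\sigma_i$ for $i\in E_\ell$. Then (2) also holds for $\sigma'$, so step $\ell$ agrees as well. Since $\sigma'\neq\sigma$, not all steps can agree, and the claim is proved.

For each $k$-cell $\sigma'$, choose $y^{\sigma'}\in Y_0\times\dots\times Y_d$ with support $\sigma'_i$ in each block $i\ne k$ and with a nonzero entry at $a_k$. Order the cells by their keys. By the claim, the matrix $(\Phi_{\alpha(\sigma)}(y^{\sigma'}))$ is triangular with nonzero diagonal. By Lemma 7 it has at most $m-1$ rows. ∎

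## 4 Computing the edge skeleton

The algorithm has three stages. It lists the circuits, generates from them the traces of all markings $\alpha(\sigma)$, and uses these traces to answer optimization queries. Only the first stage is randomized.

**Lemma 10** *With probability at least $1-\delta$, all circuits can be listed in time polynomial in the input size, $m$ and $\log(1/\delta)$.*

*Proof.* For every pair $p$, fix a direction $w_p$ and introduce a variable $z_p$. For $0\le k\le d$ let
$$\Delta_k(z)=\Big(\sum_{p\subseteq A_k}z_p\Big)\det\Big(\sum_{p\subseteq A_i}z_pw_p\Big)_{i\ne k}
=\sum_\tau\det(w_{\tau_i})_{i\ne k}\prod_{i=0}^d z_{\tau_i},$$
where $\tau$ ranges over the selections. Only regular selections contribute, and each contributes for some $k$.

For a circuit $c$, obtain $\Delta_{k,c}$ from $\Delta_k$ as follows: in each core block, set all variables to zero except that of the pair supporting $c$. This keeps exactly the terms of the selections with circuit $c$. So, given a list of pairwise non-proportional circuits, the terms of
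$$\Delta_k-\sum_{c\text{ listed}}\Delta_{k,c}\tag{3}$$
are the terms of $\Delta_k$ whose circuit is not listed. The list is complete if and only if (3) vanishes identically for every $k$.

Start with the empty list. In each round, evaluate the polynomials (3), by computing determinants, at a random point with coordinates in $\{1,\dots,\lceil 2^N(d+1)/\delta\rceil\}$. Stop if all values are zero.

Otherwise take a polynomial with nonzero value. It is linear in the variables of each block, so we can set all but one of them to zero and keep the value nonzero. Doing so block by block isolates a regular selection with a new circuit, which we add to the list.

By Lemma 6 there are at most $m^2$ rounds. A circuit is determined up to scaling by its support, so at most $2^N$ rounds begin with an incomplete list. By the Schwartz–Zippel lemma, each of these stops wrongly with probability at most $\delta2^{-N}$. ∎

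From now on we use both signs of each circuit. A circuit $c$ *applies* to a marking $\alpha$ if, in every core block, the mark lies in the support of $c$. The corresponding *move* marks the point with negative entry in each core block and keeps all other marks. We denote the result by $c\circ\alpha$.

Moves preserve interior markings. Indeed, the directions of the core pairs, oriented away from the new marks, have a positive linear dependency. So $C(c\circ\alpha)$ contains their span. Modulo this span, it has the same generators as $C(\alpha)$.

**Lemma 11** *Let $\beta$ be a marking contained in a regular selection $\tau$. For every $k$-basis $\sigma$, some sequence of moves transforms $\beta$ into $\alpha(\sigma)$.*

*Proof.* A *pivot* of $\tau$ chooses a core block $j$ and replaces a point $p\in\tau_j$ by a point of $A_j\setminus\tau_j$. The other $d$ directions are independent, so the new selection is regular and $j$ is again in its core. Before each pivot we apply to $\beta$ the circuit of $\tau$, signed so that $c_p>0$. This keeps $\beta$ inside $\tau$.

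We use the notation of the decomposition of $\sigma$. Let $\tau^*$ be the regular selection $\sigma\cup\{a_k,u_1\}$, whose core is $J_1$. Put $B_\ell=\tau^*\cup\{u_2,\dots,u_\ell\}\subseteq A$.

*Claim.* If $B\supseteq B_\ell$ and $\tau\subseteq B$, then any block of $J_\ell$ can be brought into the core by pivots inside $B$.

To prove this, let $Z$ be the union of the cores of all selections reachable by such pivots. For each reachable selection, the directions in the blocks of $Z$ span a space of dimension $|Z|-1$. A pivot does not change this space, because the direction it removes is spanned by the others. Call the space $V$.

Each block $j\in Z$ is in the core at some time, and any point of $B\cap A_j$ can then be pivoted in. So all differences within $B\cap A_j$ lie in $V$. In particular, the $|Z|$ directions of $\tau^*$ in the blocks of $Z$ are dependent. Hence $J_1\subseteq Z$, and $V$ is spanned by the directions of the $\sigma_i$ with $i\in Z\setminus\{k\}$. If $J_{s-1}\subseteq Z$ and $s\le\ell$, then $v_s\in V$, so $E_s\subseteq Z$. The claim follows by induction.

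Now we shrink $B$, starting from $B=A$. While there is a point $p\in B\setminus B_q$, bring its block into the core, pivot $p$ out if it is selected, and delete $p$ from $B$. The pivot is possible because this block has at least three points in $B$. We arrive at $\tau\subseteq B_q$.

Next, for $\ell=q,\dots,2$, we work inside $B_\ell$. Bring the block of $u_\ell$ into the core, pivot $u_\ell$ in if it is not selected, and then pivot it out. Afterwards $\tau\subseteq B_{\ell-1}$.

Let $c$ be any circuit supported in $B_\ell$, and reduce the equation $\sum_ac_a\,a=0$ modulo $W_{\ell-1}$. The blocks of $J_{\ell-1}$ contribute only $c_{u_\ell}v_\ell$. Every other block contributes a multiple of the direction of $\sigma_i$, and these directions are independent modulo $W_{\ell-1}$. Comparing with (2), we find that $c$ vanishes outside the blocks of $J_\ell$, and that
$$c_{t_i}=-c_{a_i}=\lambda_i\,c_{u_\ell}\qquad(i\in E_\ell).$$
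The last move inside $B_\ell$ has $c_{u_\ell}>0$, so it marks $a_i$ for all $i\in E_\ell$. Later moves are supported in $B_{\ell-1}$ and do not touch these blocks.

At the end $\tau=\tau^*$. Applying its circuit with $c_{u_1}>0$ sets the marks on $J_1$. ∎

**Lemma 12** *Given all circuits and one regular selection, a linear function can be maximized over $R$ deterministically, in time polynomial in $m$, the input size and the encoding length of the function.*

*Proof.* Removing a core block from the given selection yields a basis $\sigma^0$. The marking $\alpha(\sigma^0)$ is interior, and it lies in a regular selection, namely the $\tau^*$ of its decomposition. Whether a circuit applies to a marking depends only on the trace, and so does the trace of the result. We can therefore find by graph search all traces reachable from $\alpha(\sigma^0)$. By Corollary 8 there are at most $(m-1)^2$ of them. By Lemma 11 they include the trace of $\alpha(\sigma)$ for every $k$ and every $k$-basis $\sigma$.

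Let $\omega$ be a rational objective. The vertices of $R$ are integral and have polynomial encoding length, since their coordinates are bounded by mixed volumes. Every non-generic lifting is orthogonal to some nonzero vector of minimal support in $Y$, and these vectors also have polynomial encoding length after scaling. Hence we may add $(\eta,\eta^2,\dots,\eta^N)$ to $\omega$, with $\eta>0$ of polynomial encoding length, so that the lifting becomes generic and its maximizer still maximizes the original objective.

For each $k$ and each listed trace, we try to reconstruct a $k$-cell with that trace. Start from $J_0=\{k\}$. The point $u_\ell$ always lies in block $k$ or in a large block. So the trace and the pairs found on $J_{\ell-1}$ determine $v_\ell$ and $LP_\ell$. Solve this program, and read off $E_\ell$ and its pairs from an optimal dual solution. Abandon the attempt if there is no such solution, if it gives no new pair, or if it gives two pairs in one block. After at most $d$ steps, test whether the result is a $k$-cell, and discard duplicates.

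By Lemma 9, every $k$-cell $\sigma$ is found from the trace of $\alpha(\sigma)$. Prop. 5(a) then gives the vertex. The query solves at most $d(d+1)m^2$ linear programs of polynomial size. ∎

*Proof of Theorem 2.* With probability at least $1-\delta$, Lemma 10 lists all circuits; its first round also supplies a regular selection. By Lemma 6 the circuits are the edge directions. Lemma 12 provides the optimization oracle. The bound on the encoding length of the vertices gives a polynomial bound for the inequalities [9, Lemma 6.2.4]. Now apply Prop. 1. ∎

## 5 Secondary polytopes

Now let $A\subset\mathbb Z^d$ be a single full-dimensional set of $N$ points. Put $n=N-d-1$ and assume $n\ge1$, since otherwise the polytope is a point. Let $m$ be the number of vertices of the secondary polytope.

We recall its description by Gale duality [8, Ch. 7]. Let $b_a$ be the image of $-e_a$ in the $n$-dimensional quotient of $\mathbb R^A$ by the affine functions. A generic lifting $\omega$ induces a regular triangulation. Its simplices are the complements of those bases $\beta$ of $(b_a)_{a\in A}$ whose cone contains the image of $\omega$. With a suitable normalization, the volume of such a simplex is $|\det\beta|$. The $a$-coordinate of the vertex that maximizes $\omega$ is the total volume of the simplices containing $a$ as a vertex. The triangulation is constant on each of the $m$ chambers, hence so is every function $[\mathrm{cone}\,\beta]$.

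Discard the zero vectors among the $b_a$, and replace the vectors on each ray by their sum. Call the resulting configuration $\bar B$. For $b_a\ne0$, write $b_a=\theta_a\bar b_a$ with $\bar b_a\in\bar B$. By multilinearity, the $a$-coordinate of the vertex equals
$$\sum_{\beta}|\det\beta|\,\big(1-\theta_a\cdot 1_{\bar b_a\in\beta}\big),\tag{4}$$
where the sum is over the bases of $\bar B$ whose cone contains the image of $\omega$. For $b_a=0$ the subtracted term is omitted.

**Lemma 13** *The configuration $\bar B$ has at most $m^3$ bases.*

*Proof.* Call two bases equivalent if their vectors span the same $n$ lines. Distinct equivalent bases have cones with disjoint interiors, and each such cone contains a chamber. So a class has at most $m$ members. It remains to show that there are at most $m^2$ classes.

Choose one ordered basis $\beta=(b_1,\dots,b_n)$ in each class. For a function $f$ that is constant on chambers, put
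$$\varphi_\beta(f)=\sum_{s\in\{\pm1\}^n}s_1\cdots s_n\ f\Big(\sum_js_j\eta^jb_j\Big),$$
where $\eta>0$ is sufficiently small. Define $\psi_\beta$ in the same way, with the order of $\beta$ reversed.

Let $\gamma$ be a chosen basis, with coordinate functionals $h_1,\dots,h_n$. Let $j(i)$ be the least $j$ with $h_i(b_j)\ne0$. The point indexed by $s$ lies in $\mathrm{cone}\,\gamma$ exactly when $s_{j(i)}=\mathrm{sign}\,h_i(b_{j(i)})$ for all $i$. Therefore $\varphi_\beta([\mathrm{cone}\,\gamma])\ne0$ if and only if $i\mapsto j(i)$ is a bijection. In that case every $\mathrm{span}(b_1,\dots,b_j)$ is spanned by vectors of $\gamma$.

If also $\psi_\beta([\mathrm{cone}\,\gamma])\ne0$, the same holds for every $\mathrm{span}(b_j,\dots,b_n)$. The two spans meet in the line of $b_j$, which is then spanned by a vector of $\gamma$. As this holds for all $j$, the two bases are equivalent, so $\gamma=\beta$.

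The matrices $(\varphi_\beta([\mathrm{cone}\,\gamma]))$ and $(\psi_\beta([\mathrm{cone}\,\gamma]))$ have rank at most $m$. Their entrywise product is diagonal with nonzero diagonal entries, so it has at most $m^2$ rows. ∎

*Proof of Theorem 4.* List the bases of $\bar B$ by backtracking with rank tests, in polynomial time per basis. By Lemma 13, formula (4) gives an optimization oracle of cost polynomial in $m$ and the input size, after a perturbation as in Lemma 12.

The triangulation changes across the normal cone of every edge. That cone therefore lies in a facet hyperplane of some $\mathrm{cone}\,\beta$. The normals of these at most $nm^3$ hyperplanes, pulled back to $\mathbb R^A$ and taken with both signs, include all edge directions. The vertices have polynomial encoding length, so Prop. 1 applies. ∎

We do not know whether Lemma 10 can be derandomized, or whether an analogue of Theorem 2 holds for all discriminant polytopes.
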